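\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Pool}{\texttt{Pool-BAI}}
\newcommand{\PoolPP}{\texttt{Pool-BAI++}}
\newcommand{\avg}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{A Cube-Root Law for Best Arm Identification\\ in Clustered Bandits with Few Pulls per Agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how few pulls per agent suffice to find the best arms of a clustered bandit population. Each agent faces one of $M$ unknown $K$-armed bandits, and the best arm of each bandit is at least $\eta$ suboptimal in all the others. The \texttt{BAI-Cl} algorithm of Yash, Karamchandani and Ghosh finds the $M$ best arms by asking some agents for order $K/\eta^2$ pulls each. We cap the pulls of every agent at $B$ and show that any algorithm then needs $\exp(\Omega(\min\{M,(B\eta^2)^{-1/3}\}))$ agents. Below a threshold of order $\min\{M,\eta^{-1/2}(1+\log M/\log(1/\eta))\}$ pulls, no number of agents suffices. Two algorithms, \Pool{} and \PoolPP, show that these limits are the right ones. They reach the threshold up to an absolute constant. For all caps at least a logarithmic factor above it, they attain the cube-root law up to polylogarithmic factors in the exponent. The exponents $1/3$ and $1/2$ are due to the separation of best arms: if the bandits merely differ by $\eta$ in some arm, both rise to at least $1$. The main tool is a dimension-free interpolation theorem for mean vectors with separated best arms.
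\end{abstract}

\section{Introduction}

Collaboration can make a bandit problem much cheaper. When the users of a recommender fall into a few taste groups, whatever is learned about one user applies to the rest of the group. Yash, Karamchandani and Ghosh \cite{YKG} formalize this for best arm identification (BAI). Each of $N$ agents faces one of $M$ unknown bandits on $K$ common arms, and group membership is hidden. Their structural assumption is that the best arm of any bandit loses at least $\eta$ in every other bandit.

Their algorithms \texttt{BAI-Cl} and \texttt{BAI-Cl++} first find the set of $M$ best arms, and then let each remaining agent search within that set. The first phase rests on a few agents. Each of them runs successive elimination on all $K$ arms, which takes at least order $K\eta^{-2}$ pulls when all gaps equal $\eta$. A platform, however, typically has many users who each rate few items. It would prefer to build the short list from a large population that contributes a little per head.

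This paper determines how far the first phase can be improved in this direction. We allow at most $B$ pulls per agent and ask how many agents are needed. The range $B\ll\eta^{-2}$ is the delicate one. There an agent's rewards need not reveal its cluster, so the learner cannot sort the agents before pooling their data.

The closest earlier work is by Kwon, Efroni, Caramanis and Mannor \cite{KECM}, whose episodes play the role of our agents. They recover the bandits from $2M-1$ pulls per agent, using a population exponential in $M$. If any two bandits differ by $\eta$ in some arm, they obtain a polynomial population with $\widetilde O(M^2\eta^{-2})$ pulls per agent. We show that under the assumption of \cite{YKG}, already $O(\eta^{-1/2}\log M)$ pulls suffice, and we find the cost of each cap between this value and $\eta^{-2}$.

\subsection{Our Contributions}

\emph{Algorithm Design:} \Pool{} estimates mixed moments of the mean rewards and fits $M$ mean vectors to them. \PoolPP{} also uses coarse threshold tests, which let it trade pulls per agent against agents. Neither algorithm assigns any agent to a cluster.

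\emph{Theoretical Guarantees:} We prove that mean vectors with separated best arms admit Lagrange interpolation in degree $O(\eta^{-1/2}(1+\log M/\log(1/\eta)))$, whatever the number of arms (Theorem~\ref{thm:interp}). A version with bounded coefficients, applied within small neighborhoods, gives the cube-root upper bound (Theorem~\ref{thm:pp}).

\emph{Lower Bound and Optimality:} Theorem~\ref{thm:lower} matches these guarantees and applies to all adaptive algorithms. As an illustration, let $B=\lceil\eta^{-\beta}\rceil$ and $M\ge\eta^{-1/2}$, with all problem parameters polynomial in $1/\eta$. As $\eta\to0$, the least sufficient number of agents is
\begin{equation}\label{eq:law}
N^*=\begin{cases}\infty,&0\le\beta<1/2,\\[2pt] \exp\big(\eta^{-(2-\beta)/3+o(1)}\big),&1/2<\beta<2.\end{cases}
\end{equation}

\section{Problem Setup}

There are $M\ge2$ bandits on $K\ge2M$ arms. Arm $k$ of bandit $a$ gives independent rewards with mean $\mu_{a,k}$. As in \cite{YKG}, a reward $X$ is $1$-subGaussian, meaning $\mathbb P(|X-\mathbb EX|>t)\le2e^{-t^2/2}$ for all $t>0$. We add the normalization $\mu_{a,k}\in[0,1]$. Write $k_a^*$ for the best arm of bandit $a$, and fix $0<\Delta\le\eta\le1/4$.

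\begin{assumption}[Assumption 2.1 of \cite{YKG}]\label{as:sep}
For all $a\ne b$ we have $\mu_{a,k_a^*}-\mu_{a,k_b^*}\ge\eta$.
\end{assumption}

Let $\mathcal I$ be the class of instances that satisfy Assumption~\ref{as:sep} and in which every suboptimal arm has gap at least $\Delta$. As in Theorem 5.3 of \cite{YKG}, each of $N$ agents is assigned to a bandit independently and uniformly. The learner knows $M,K,\eta,\Delta$ and does not see the assignment. It chooses agent--arm pairs adaptively, with \emph{at most $B\ge1$ pulls for each agent}, and outputs a set $\widehat S$. Its target is
\[
S=\{k_1^*,\dots,k_M^*\},
\]
the set computed by the first phase of \texttt{BAI-Cl}. The cap concerns this phase only. Telling an individual agent its own best arm can require $\Omega(\eta^{-2})$ pulls of that agent \cite[proof of Theorem 7.1]{YKG}.

For $\delta\in(0,1/4]$, an algorithm is \emph{$\delta$-probably correct} ($\delta$-PC) if $\mathbb P(\widehat S\ne S)\le\delta$ on every instance in $\mathcal I$. Let $N^*(B)$ be the least $N$ that admits a $\delta$-PC algorithm, and put $N^*(B)=\infty$ if there is none. Our bounds involve
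\[
B_0(M,\eta)=\min\Big\{M,\ \frac1{\sqrt\eta}\Big(1+\frac{\log M}{\log(1/\eta)}\Big)\Big\},\qquad
s=\min\big\{M,\ (B\eta^2)^{-1/3}\big\},
\]
and the abbreviations
\[
B_1=\min\{M,\eta^{-1/2}\log M\},\qquad \Lambda=\log(M/\eta),\qquad H=K(K+\Delta^{-2})\log(K/\delta).
\]
The letters $c,C$ denote positive absolute constants that may change between occurrences. For a polynomial $p$, let $\|p\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative, and it bounds $|p|$ when all variables lie in $[-1,1]$.

\section{Related Work}

\emph{Clustered bandits:} The bounds of \cite{YKG} count total pulls and communication, with no limit on a single agent. Graf, Thuot and Verzelen \cite{GTV} likewise count total queries, for the task of splitting items into two groups.

\emph{Latent models with short episodes:} Besides \cite{KECM}, the nearest work is by Chen, Daskalakis, Golowich and Rakhlin \cite{CDGR}. They consider latent Markov decision processes whose components are $\eta$-separated at every state--action pair. They show that polynomial learnability begins at a horizon of $\eta^{-2}$ times a logarithm, and give an exponential lower bound near horizon $\eta^{-1}\log M$. Our bandits may agree on almost all arms, and we obtain matching rates below the $\eta^{-2}$ scale.

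\emph{Mixtures with grouped samples:} Without separation, groups of $2M-1$ observations are necessary and sufficient to identify an $M$-component mixture \cite{RSS,VS}. Smaller groups suffice under linear independence hypotheses \cite{AMR,VSa}. Our passage from interpolation to estimation is a quantitative form of that familiar implication. Our contribution is the degree at which Assumption~\ref{as:sep} forces independence.

\emph{Borrowed techniques:} Reducing to a core set of arms before matching moments follows \cite{KECM}; we use a maximum-volume basis as in \cite{AK}. Shrinking moment-matched mixtures to obtain exponential lower bounds appears in \cite{RSS}. Our filters adapt Valiant--Vazirani isolation \cite{VV} and the probabilistic polynomial for OR \cite{BRS}. The proof of Theorem~\ref{thm:interp} averages nested projections, as in Voiculescu's quasicentral approximate units \cite{Voi}, and uses a growth argument modeled on the Alon--Milman diameter bound \cite{AM}. Standard monomials, random linear codes and random lattice rules are classical. We prove the forms of these tools that we need.

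\section{Algorithm: \Pool}

Associate with bandit $a$ a vector $z_a$ of \emph{features}. For now these are the $K$ means, and we write $y_k$ for the coordinate with $y_k(z_a)=\mu_{a,k}$. For a polynomial $p$ in the features, put $\avg p=\frac1M\sum_ap(z_a)$.

If a fresh agent pulls arms $k_1,\dots,k_j$, the product of its rewards is an unbiased estimate of $\avg{y_{k_1}\cdots y_{k_j}}$. In Algorithm~\ref{alg}, to \emph{estimate} a monomial means to apply median-of-means to such products from fresh agents. Enough agents are used that all estimates of a phase are accurate with probability at least $1-\delta/2$. Estimates extend to polynomials by linearity. If a search step has no solution, the output is arbitrary.

\begin{algorithm}[ht]
\caption{\Pool}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $\delta$, $\Delta$, a degree $n\ge1$ and a coefficient bound $W\ge1$
\STATE Set $r=n$, \ $V=2M^rW$, \ $\zeta=\frac1{8MWr}$, \ $\epsilon_1=\frac{\zeta^2}{2M(M+1)^2}$, \ $\epsilon_2=\frac{\Delta}{48M^3V^2}$
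\STATE \textbf{First phase:}
\STATE Estimate $\avg{y_ky_{k'}}$ to accuracy $\epsilon_1$ for all $k,k'$
\STATE Find a \emph{core} of at most $M$ features, and linear forms $\lambda_k$ in the core features with coefficients in $[-1,1]$, such that each $\avg{(y_k-\lambda_k)^2}$ has estimate at most $(M+1)^2\epsilon_1$
\STATE \textbf{Second phase:}
\STATE For every monomial $u$ of degree at most $2n$ in the core features, estimate $\avg u$ and $\avg{y_1u},\dots,\avg{y_Ku}$ to accuracy $\epsilon_2$
\STATE Find feature vectors $\hat z_1,\dots,\hat z_M$ with entries in $[0,1]$ over which each of these monomials has average within $\epsilon_2$ of its estimate
\STATE \textbf{Return} $\widehat S=\{\arg\max_ky_k(\hat z_b):b\in[M]\}$
\end{algorithmic}
\end{algorithm}

An agent makes at most $2n+1$ pulls. The fit succeeds when polynomials of degree $n$ can single out each bandit. To find such polynomials, put $x_{ab}=\mu_{a,k_b^*}$. Assumption~\ref{as:sep} implies, with $\gamma=\eta$, the \emph{exchange inequality}
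\begin{equation}\label{eq:ex}
x_{aa}+x_{bb}-x_{ab}-x_{ba}\ge2\gamma\qquad(a\ne b).
\end{equation}
It says that two clusters lose at least $2\gamma$ in total by swapping their best arms.

\begin{theorem}\label{thm:interp}
Let $M\ge2$ and $\gamma\in(0,1]$, and let $x_a=(x_{a1},\dots,x_{aM})\in[-1,1]^M$, $a\in[M]$, satisfy \eqref{eq:ex}. Put $\sigma=\lceil3/\sqrt\gamma\rceil$. In each of the following cases there are polynomials $p_1,\dots,p_M$ of degree at most $n$ with $p_a(x_b)=\mathbf 1\{a=b\}$ and $\|p_a\|_1\le W$.
\begin{enumerate}
\item[(a)] $n=\min\{M-1,\ 6\sigma(1+\lfloor\log M/\log(1+\sigma)\rfloor)\}$, and $W<\infty$ depends only on $M$ and $\gamma$.
\item[(b)] $n=\min\{M-1,\ 2\sigma(1+\lfloor\log_2M\rfloor)\}$ and $W=(M/\gamma)^{Cn}$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch:} Suppose that signed weights on the points annihilate all polynomials of low degree. A kernel built from polynomials of half that degree then has half of its squared mass on pairs of opposite sign, and \eqref{eq:ex} charges $2\gamma$ to each such pair. On the other hand, multiplication by a coordinate raises degree by one. If the kernel tapers over $\sigma$ degrees, a double commutator shows that the charge is only of relative order $\sigma^{-2}$, unless the dimension of the polynomial space grows. So the dimension doubles every $O(\gamma^{-1/2})$ degrees, and it cannot exceed $M$. See Appendix~\ref{app:interp}.

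\begin{theorem}\label{thm:pool}
With suitable $n$ and $W$, depending only on $M$ and $\eta$, \Pool{} is $\delta$-PC and respects the cap $B$ in the following cases.
\begin{enumerate}
\item[(a)] If $B\ge CB_0(M,\eta)$, it uses at most $H\cdot F(M,\eta)$ agents, for a finite function $F$.
\item[(b)] If $B\ge CB_1$, it uses at most $H\exp(C\Lambda B_1)$ agents.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:pool}.

\begin{remark}[Comparison with \texttt{BAI-Cl}]
The load of an agent falls from order $K\eta^{-2}$ to $O(\eta^{-1/2}\log M)$. It no longer depends on $K$, $\Delta$ or $\delta$. If $M$ is polynomial in $1/\eta$, then $O(\eta^{-1/2})$ pulls suffice. This is the fourth root of the number one agent needs to resolve a single gap of size $\eta$.
\end{remark}

\section{Improved \Pool: \PoolPP}\label{sec:pp}

A larger cap should allow a smaller population. To exploit it, we add \emph{threshold features}. Fix an integer $\ell\ge1$. For $k\in[K]$ and $w\in\eta\mathbb Z\cap[0,1]$, let
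\[
g_{k,w}(z_a)=\mathbb P(\text{the average of $\ell$ rewards of arm $k$ in bandit $a$ is at most $w$}).
\]
The indicator of this event estimates the feature without bias, at a cost of $\ell$ pulls.

\PoolPP{} takes $\ell$ and a second degree $q$ as further inputs, and sets $r=n+q$. It runs the first phase separately for the means and for the threshold features, which gives two cores. In the second phase, $u$ ranges over monomials of degree at most $2n$ in the first core and at most $2q$ in the second. The fitted vectors have one coordinate in $[0,1]$ for every feature. An agent now makes at most $2(n+q\ell)+1$ pulls.

\begin{theorem}\label{thm:pp}
If $B\ge CB_1$, then
\[
N^*(B)\le H\exp\big(C\Lambda^5(1+s)\big).
\]
The bound is attained by \Pool{} or \PoolPP, with $n,q,\ell,W$ depending only on $M,\eta,B$.
\end{theorem}

\emph{Proof Sketch:} Ignore logarithms. Magnifying a neighborhood of radius $t^2\eta$ to unit size gives \eqref{eq:ex} with $\gamma=t^{-2}$. Within it, a bandit can therefore be singled out in degree $t$, with coefficients of size $e^t$. Threshold tests must suppress the bandits outside the neighborhood by a factor $e^{-t}$. This costs $t/(t^2\eta)^2=t^{-3}\eta^{-2}$ pulls, which equals $B$ when $t=(B\eta^2)^{-1/3}$. See Appendix~\ref{app:pp}.

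\section{Lower Bound}

\begin{theorem}\label{thm:lower}
The following hold even if rewards are Bernoulli and every suboptimal arm has gap at least $\eta$.
\begin{enumerate}
\item[(a)] If $B\le cB_0(M,\eta)$, then $N^*(B)=\infty$.
\item[(b)] For every $B$, we have $N^*(B)\ge\frac14e^{cs}$.
\end{enumerate}
\end{theorem}

\emph{Proof Sketch:} Index bandits and arms by a finite abelian group. The two cosets of a suitable subgroup give instances with different best arms and equal moments below degree $cB_0$. This proves (a). For (b), we build such a pair with a larger margin and shrink its means toward $1/2$. The bias of any test on one agent vanishes to high order in the shrinking factor, and the maximum principle makes it exponentially small. See Appendix~\ref{app:lower}.

\begin{remark}[Optimality]
Theorems~\ref{thm:pool}(a) and~\ref{thm:lower}(a) show that the smallest workable cap is $\Theta(B_0(M,\eta))$. Theorems~\ref{thm:pp} and~\ref{thm:lower} give \eqref{eq:law}. In the hard instances all bandits have the same optimal mean, so they also satisfy Assumption 6.1 of \cite{YKG} with $\eta_1=\eta$. At this value of $\eta_1$, the extra hypothesis behind \texttt{BAI-Cl++} does not change the answer.
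\end{remark}

\begin{remark}[Total Sample Complexity]
The same law governs total pulls. Suppose that $\delta\le1/8$ and that a $\delta$-PC algorithm with cap $B$ and unlimited agents stops within $T$ pulls with probability $1-\delta$ on every instance. Cutting it off at $T$ pulls gives a $2\delta$-PC algorithm that needs at most $T$ agents. Hence $T\ge\frac14e^{cs}$. Conversely, our algorithms use at most $(M/\eta)^C$ pulls per agent, so the bound of Theorem~\ref{thm:pp} also covers their total pulls.
\end{remark}

\begin{remark}[Role of Assumption~\ref{as:sep}]\label{rem:plain}
Suppose we only require that the best arms are distinct and that any two bandits differ by $\eta$ in some arm, with $\Delta=\eta^2$. Then at least $\lfloor\min\{M,1/\eta\}\rfloor$ pulls per agent are necessary, and
\[
N^*(B)\ge\tfrac14\exp\big(c\min\{M,\ \eta^{-1},\ (B\eta^2)^{-1}\}\big).
\]
Appendix~\ref{app:plain} proves this. Thus the square root and the cube root both depend on the form of separation introduced in \cite{YKG}.
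\end{remark}

\begin{remark}[Remaining Gaps]
For $B$ of order $\eta^{-2}$, our upper bound is quasi-polynomial in $M/\eta$, and we do not know whether it can be made polynomial. For caps between $CB_0$ and $CB_1$, a range of ratio $O(\log(1/\eta))$, we prove finiteness without an explicit bound. We make no claim of computational efficiency.
\end{remark}

\appendix
\section{Appendix}

We use two standard concentration bounds.
\begin{itemize}
\item An average of $\ell$ rewards of one arm deviates from its mean by $t$ or more with probability at most $2e^{-c\ell t^2}$.
\item Let $v\ge1$, $\epsilon\le1$ and $\delta'\le1/2$. From $Cv\epsilon^{-2}\log(1/\delta')$ i.i.d.\ samples of variance at most $v$, median-of-means estimates the mean within $\epsilon$ with probability at least $1-\delta'$.
\end{itemize}
For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm.

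\subsection{Proof of Theorem~\ref{thm:interp}}\label{app:interp}

Degree $M-1$ is elementary. For $b\ne a$, \eqref{eq:ex} gives $k\in\{a,b\}$ with $|x_{ak}-x_{bk}|\ge\gamma$. Multiplying the corresponding factors $(y_k-x_{bk})/(x_{ak}-x_{bk})$ gives $p_a$ with $\|p_a\|_1\le(2/\gamma)^{M-1}$. It remains to treat the second term in each minimum.

Put $Y_k=\diag(x_{1k},\dots,x_{Mk})$, so that $\|Y_k\|\le1$, and let $\tau=1/(3M\sigma^3)$.

\begin{proposition}\label{prop:grow}
Let $\{0\}\ne V_0\subseteq\dots\subseteq V_m\subseteq\mathbb R^M$ be subspaces with orthogonal projections $P_j$ and dimensions $h_j$. Let $J$ be a diagonal matrix with entries $J_a\in\{-1,1\}$. Suppose that
\begin{equation}\label{eq:band}
\|(I-P_{j+1})Y_kP_j\|\le\tau\qquad\text{for all $j<m$ and $k\in[M]$},
\end{equation}
and that $\|P_mJP_m\|\le1/2$. Then $h_{j+\sigma}\ge2h_j$ whenever $j+\sigma\le m$.
\end{proposition}

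\begin{proof}
Let $\Phi=P_j+\dots+P_{j+\sigma-1}$ and
\[
Q=\sum_{a=1}^M\big(\Phi^2Y_a-2\Phi Y_a\Phi+Y_a\Phi^2\big)_{aa}.
\]
We bound $Q$ from both sides.

\emph{Lower bound.} Expanding the entries, using the symmetry of $\Phi$, and then applying \eqref{eq:ex} gives
\[
Q=2\sum_{a,b}\Phi_{ab}^2(x_{aa}-x_{ba})
=\sum_{a,b}\Phi_{ab}^2(x_{aa}+x_{bb}-x_{ab}-x_{ba})
\ge\gamma\sum_{a,b}\Phi_{ab}^2(1-J_aJ_b).
\]
Put $J'=P_mJP_m$. Since $\Phi=P_m\Phi P_m$,
\[
\sum_{a,b}\Phi_{ab}^2J_aJ_b=\tr(\Phi J\Phi J)=\tr(\Phi J'\Phi J')\le\|\Phi J'\|_F^2\le\tfrac14\|\Phi\|_F^2.
\]
On $V_j$, the matrix $\Phi$ acts as multiplication by $\sigma$. Therefore
\begin{equation}\label{eq:Qlow}
Q\ge\tfrac34\gamma\|\Phi\|_F^2\ge\tfrac34\gamma\sigma^2h_j\ge6h_j.
\end{equation}

\emph{Upper bound.} Define $E_0=P_j$, $E_l=P_{j+l}-P_{j+l-1}$ for $1\le l\le\sigma$, and $E_{\sigma+1}=I-P_{j+\sigma}$. These are mutually orthogonal projections with sum $I$. We have $\Phi=\sum_l\phi_lE_l$, where $\phi_l=\max\{\sigma-l,0\}$. Fix $a$ and put $u_l=E_le_a$, with $e_a$ the $a$th unit vector. The $a$th term of $Q$ is
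\[
\sum_{l,l'}(\phi_l-\phi_{l'})^2\,u_l^\top Y_au_{l'}.
\]
Terms with $l=l'$ or $\{l,l'\}=\{\sigma,\sigma+1\}$ vanish. The other adjacent pairs contribute at most
\[
\sum_{l=0}^{\sigma-1}\big(\|u_l\|^2+\|u_{l+1}\|^2\big)\le2(P_{j+\sigma})_{aa}.
\]
If $l'\ge l+2$, then $u_l\in V_{j+l}$ and $u_{l'}\perp V_{j+l+1}$, so \eqref{eq:band} gives $|u_l^\top Y_au_{l'}|\le\tau\|u_l\|\|u_{l'}\|$. The nonadjacent pairs thus contribute at most
\[
\sigma^2\tau\Big(\sum_l\|u_l\|\Big)^2\le\sigma^2\tau(\sigma+2)\le\frac1M.
\]
Summing over $a$ gives $Q\le2h_{j+\sigma}+1\le3h_{j+\sigma}$. Together with \eqref{eq:Qlow}, this proves the proposition.
\end{proof}

We now pass to the dual problem. To obtain the polynomials $p_a$, it suffices to show:
\begin{quote}
$(*)$ For every $f\in\mathbb R^M$ with $\sum_a|f_a|=1$, some polynomial $p$ of degree at most $n$ with $\|p\|_1\le W$ satisfies $\sum_af_ap(x_a)\ge1$.
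\end{quote}
Indeed, the value vectors $(p(x_b))_b$ of all polynomials within these degree and norm bounds form a compact convex set. By $(*)$, no hyperplane strictly separates any $e_a$ from this set.

Given $f$, let $v=(\sqrt{|f_a|})_a$, and choose signs $J_a$ with $f_a=J_a|f_a|$. Write $p(Y)=\diag(p(x_1),\dots,p(x_M))$. Then $v$ is a unit vector, and
\begin{equation}\label{eq:form}
(p(Y)v)^\top J\,(p'(Y)v)=\sum_af_a\,p(x_a)p'(x_a)
\end{equation}
for all polynomials $p,p'$.

\paragraph{Part (b).} Let $m=\sigma(1+\lfloor\log_2M\rfloor)$ and $V_0=\operatorname{span}(v)$. Given $V_j$, consider the linear map
\[
A_j:(V_j)^M\to\mathbb R^M,\qquad A_j(w_1,\dots,w_M)=(I-P_j)\sum_kY_kw_k.
\]
Let $U_j$ be the span of its left singular vectors with singular value above $\tau$. Then $U_j\perp V_j$, and we set $V_{j+1}=V_j\oplus U_j$. The discarded singular values are at most $\tau$, so \eqref{eq:band} holds.

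We claim that each $u\in V_j$ equals $p(Y)v$ for some $p$ with $\deg p\le j$ and $\|p\|_1\le W_j\|u\|$, where $W_j=(3\sqrt M/\tau)^j$. This is clear for $j=0$. Suppose it holds for $j$. A unit vector of $U_j$ has a preimage under $A_j$ of norm at most $1/\tau$. It can therefore be written as
\[
\sum_kY_kw_k-P_j\sum_kY_kw_k,\qquad w_k\in V_j,\quad\sum_k\|w_k\|\le\sqrt M/\tau.
\]
The subtracted vector lies in $V_j$ and has norm at most $\sqrt M/\tau$. So the unit vector is represented in degree at most $j+1$ with coefficient norm at most $2\sqrt MW_j/\tau$. A general unit vector of $V_{j+1}$ also has a component in $V_j$, which adds at most $W_j$. The claim follows.

If $\|P_mJP_m\|\le1/2$, Proposition~\ref{prop:grow} gives $h_m\ge2^{1+\lfloor\log_2M\rfloor}>M$, which is impossible. Hence some unit vector $u=p(Y)v\in V_m$ has $|u^\top Ju|>1/2$. By \eqref{eq:form}, one of $\pm2p^2$ satisfies $(*)$. Its degree is at most $2m$ and its norm is at most $2W_m^2\le(M/\gamma)^{Cm}$.

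\paragraph{Part (a).} Put $D=\log M/\log(1+\sigma)$, $d=\lfloor D\rfloor+1$ and $m=3\sigma d$. Suppose, for a contradiction, that $\sum_af_ap(x_a)=0$ for all $p$ of degree at most $2m$. Take $V_j=\{p(Y)v:\deg p\le j\}$. Then $Y_kV_j\subseteq V_{j+1}$, and $P_mJP_m=0$ by \eqref{eq:form}. Applying Proposition~\ref{prop:grow} $d$ times gives
\begin{equation}\label{eq:fast}
h_{3\sigma d}\ge2^dh_{2\sigma d}.
\end{equation}

Order the exponent vectors $\alpha\in\mathbb Z_{\ge0}^M$ by total degree $|\alpha|$, breaking ties lexicographically. Call $\alpha$ \emph{standard} if $Y^\alpha v$ is outside the span of the vectors $Y^\beta v$ with $\beta$ earlier than $\alpha$. There are at most $M$ standard exponents, and exactly $h_j$ of them have degree at most $j$. A linear dependence can be multiplied by any monomial, and this preserves the order. So every exponent coordinatewise below a standard one is standard. Consequently, a standard $\alpha$ satisfies $\prod_k(1+\alpha_k)\le M$. By concavity of the logarithm,
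\begin{equation}\label{eq:small}
\sum_k\min\{\alpha_k,\sigma\}\le\frac{\sigma}{\log(1+\sigma)}\sum_k\log(1+\alpha_k)\le\sigma D.
\end{equation}
In particular, at most $D$ of its coordinates are $\sigma$ or larger.

Map each standard $\alpha$ of degree at most $3\sigma d$ to $\alpha'$, where
\[
\alpha'_k=\big\lfloor(\alpha_k+\min\{\alpha_k,\sigma\})/2\big\rfloor\le\alpha_k.
\]
The image is standard, and $|\alpha'|\le2\sigma d$ by \eqref{eq:small}. If $\alpha'_k<\sigma$, then $\alpha_k=\alpha'_k$. Otherwise there are at most two choices for $\alpha_k$. The map is thus at most $2^D$-to-one, and $h_{3\sigma d}\le2^Dh_{2\sigma d}$. Since $D<d$, this contradicts \eqref{eq:fast}.

We have shown that $\max_{|\alpha|\le2m}|\sum_af_ax_a^\alpha|>0$ for every admissible pair $(x,f)$. These pairs form a compact set, so this continuous function has a positive minimum that depends only on $M$ and $\gamma$. Taking $W$ to be its reciprocal proves $(*)$. \qed

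\subsection{Proof of Theorem~\ref{thm:pool}}\label{app:pool}

We analyze both algorithms together. \Pool{} is the case $q=0$, with no threshold features.

\begin{proposition}\label{prop:alg}
Suppose that an instance in $\mathcal I$ admits polynomials $\psi_1,\dots,\psi_M$, of degree at most $n$ in the means and at most $q$ in the threshold features, such that
\begin{equation}\label{eq:sig}
\|\psi_a\|_1\le W,\qquad|\psi_a(z_b)-\mathbf 1\{a=b\}|\le\frac1{4M}\qquad(a,b\in[M]).
\end{equation}
Then the algorithm returns $S$ with probability at least $1-\delta$. It uses at most $H(M^{n+q}W/\eta)^C$ agents and at most $2(n+q\ell)+1$ pulls per agent.
\end{proposition}

The polynomials $\psi_a$ may depend on the instance. The algorithm uses only the bounds $n,q,W$.

\begin{proof}
Work on the event that all estimates are accurate, which has probability at least $1-\delta$.

\emph{First phase.} We treat the means; the same argument applies to the threshold features. Among the vectors $(y_k(z_a))_a\in\mathbb R^M$, choose a basis of their span with maximum volume. By Cramer's rule, each of the vectors is a combination of this basis with coefficients in $[-1,1]$. For the resulting forms, $\avg{(y_k-\lambda_k)^2}=0$. Since $\|(y_k-\lambda_k)^2\|_1\le(M+1)^2$, the search in line 5 has a solution. Any solution satisfies $\avg{(y_k-\lambda_k)^2}\le2(M+1)^2\epsilon_1$, and hence
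\[
|y_k(z_a)-\lambda_k(z_a)|\le\zeta\qquad\text{for all }a,k.
\]

Replace every feature in $\psi_a$ by its linear form, and call the result $\tilde\psi_a$. It is a polynomial in the core features with the same degree bounds and with norm at most $M^rW$. At any $z_b$, the substitution changes a monomial by at most $(1+\zeta)^r-1\le2r\zeta$. So it changes $\psi_a(z_b)$ by at most $2r\zeta W=1/(4M)$.

The matrix $A=(\tilde\psi_a(z_b))_{a,b}$ is therefore entrywise within $1/(2M)$ of $I$. By the Neumann series, each row of $A^{-1}$ has absolute sum at most $2$. The polynomials $\varphi_a=\sum_b(A^{-1})_{ab}\tilde\psi_b$ satisfy
\[
\varphi_a(z_b)=\mathbf 1\{a=b\},\qquad\|\varphi_a\|_1\le V.
\]

\emph{Second phase.} The true feature vectors solve the search in line 8. For any solution, the fitted and true averages of each estimated monomial differ by at most $2\epsilon_2$. Define $M\times M$ matrices
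\[
\Psi=(\varphi_a(\hat z_b))_{b,a},\qquad D_k=\diag(\mu_{a,k})_a,\qquad\widehat D_k=\diag(y_k(\hat z_b))_b.
\]
Comparing the averages of $\varphi_a\varphi_{a'}$ and $y_k\varphi_a\varphi_{a'}$ shows that all entries of $\Psi^\top\Psi-I$ and $\Psi^\top\widehat D_k\Psi-D_k$ have absolute value at most $2MV^2\epsilon_2$. These matrices thus have operator norm at most
\[
\kappa=2M^2V^2\epsilon_2=\Delta/(24M).
\]
Since $\Psi$ is square, also $\|\Psi\Psi^\top-I\|\le\kappa$, and $\|\Psi\|\le2$. Hence
\[
\widehat D_k\Psi-\Psi D_k=(I-\Psi\Psi^\top)\widehat D_k\Psi+\Psi(\Psi^\top\widehat D_k\Psi-D_k)
\]
has norm at most $4\kappa$. Its $(b,a)$ entry gives
\[
|\Psi_{ba}|\cdot|y_k(\hat z_b)-\mu_{a,k}|\le4\kappa\qquad\text{for all }a,b,k.
\]
Every row and every column of $\Psi$ has squared length at least $1/2$, and so contains an entry of absolute value at least $(2M)^{-1/2}$. For such an entry $(b,a)$, the fitted means of $b$ and the true means of $a$ agree within $4\kappa\sqrt{2M}\le\Delta/6$ on every arm. They therefore have the same unique best arm. The rows give $\widehat S\subseteq S$, and the columns give $S\subseteq\widehat S$.

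\emph{Cost.} A monomial with $i$ mean factors and $j$ threshold factors is estimated with separate pulls for each factor, $i+j\ell$ in all. This gives the bound per agent. A reward has variance at most $4$, and so second moment at most $5$. Given the agent's cluster the factors are independent, so their product is unbiased and has second moment at most $5^i$.

There are at most $2K/\eta$ features. The first phase estimates at most $(2K/\eta)^2$ monomials, with $\epsilon_1^{-1}\le V^C$. The second estimates at most $(K+1)(M+1)^{2r}\le KV^C$ monomials, with $\epsilon_2^{-1}\le V^C/\Delta$ and variance at most $5^{2n+1}\le V^C$. The median-of-means bound and a union bound give at most $H(V/\eta)^C$ agents.
\end{proof}

To prove Theorem~\ref{thm:pool}, apply Theorem~\ref{thm:interp} to $x_{ab}=\mu_{a,k_b^*}$ with $\gamma=\eta$. Take $\psi_a=p_a(y_{k_1^*},\dots,y_{k_M^*})$ and $q=0$ in Proposition~\ref{prop:alg}. In case (a), $\log(1+\sigma)\ge\frac12\log(1/\eta)$ gives $2n+1\le CB_0(M,\eta)$. In case (b), $2n+1\le CB_1$ and $\log(M^nW/\eta)\le C\Lambda B_1$. \qed

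\subsection{Proof of Theorem~\ref{thm:pp}}\label{app:pp}

Keep the notation $x_{ab}=\mu_{a,k_b^*}$, and put $L=\lceil\log_2M\rceil$ and $q=32L^3$. We first build a filter that keeps one bandit and suppresses all distant ones.

\begin{proposition}\label{prop:filter}
Let $\rho\ge2\eta$, $0<\xi\le1/(2M)$ and $\ell\ge C\rho^{-2}\log(2/\xi)$. For every $a$ there is a polynomial $G_a$ of degree at most $q$ in the threshold features such that $\|G_a\|_1\le(5M)^q$ and
\[
|G_a(z_a)-1|\le(2M)^q\xi,\qquad|G_a(z_b)|\le(2M)^q\xi\quad\text{whenever }\|x_b-x_a\|_\infty>L\rho.
\]
\end{proposition}

\begin{proof}
For each of the $2M$ indices $i=(j,\pm)$, put $d_i(b)=\pm(x_{bj}-x_{aj})$. For $0\le l\le L$, let $A_l(b)=\{i:d_i(b)>l\rho\}$. These sets decrease with $l$, and $|A_0(b)|\le M$.

For each $i$ and each $l<L$, we define a polynomial $\beta_{i,l}$ of degree at most one and norm at most $2$. At each $z_b$ its value will lie in $[0,1]$ and satisfy
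\begin{equation}\label{eq:soft}
\beta_{i,l}(z_b)\le\xi\ \text{ if }i\notin A_l(b),\qquad\beta_{i,l}(z_b)\ge1-\xi\ \text{ if }i\in A_{l+1}(b).
\end{equation}
If no $b$ has $i\in A_{l+1}(b)$, take $\beta_{i,l}=0$. Otherwise, the interval between $x_{aj}\pm l\rho$ and $x_{aj}\pm(l+1)\rho$ lies in $[0,1]$. Its middle half has length at least $\eta$, and so contains some $w\in\eta\mathbb Z$. Take $1-g_{k_j^*,w}$ for the sign $+$ and $g_{k_j^*,w}$ for the sign $-$. The concentration bound at distance $\rho/4$ gives \eqref{eq:soft}.

Say that a pair $(l,T)$, where $T$ is a set of indices, \emph{catches} $b$ if $T\cap A_l(b)$ has exactly one element and this element lies in $A_{l+1}(b)$. Choose $l\in\{0,\dots,L-1\}$ and $h\in\{1,\dots,L+1\}$ uniformly and independently. Then put each index into $T$ independently with probability $2^{-h}$.

Suppose $\|x_b-x_a\|_\infty>L\rho$, so that $A_L(b)\ne\emptyset$. Since $M\le2^L$, some $l<L$ has $|A_{l+1}(b)|\ge\omega/2$, where $\omega=|A_l(b)|$. For $h=1+\lceil\log_2\omega\rceil$ we have $1/(4\omega)<2^{-h}\le1/(2\omega)$. Given these $l$ and $h$, the probability of catching $b$ is at least
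\[
\frac\omega2\cdot\frac1{4\omega}\Big(1-\frac1{2\omega}\Big)^{\omega-1}\ge\frac1{16}.
\]
So a random pair catches $b$ with probability at least $1/(32L^2)$. With $q$ independent pairs, $b$ is missed with probability at most $e^{-L}<1/M$. We can thus fix pairs $(l_1,T_1),\dots,(l_q,T_q)$ that together catch every distant $b$. Set
\[
G_a=\prod_{u=1}^q\Big(1-\sum_{i\in T_u}\beta_{i,l_u}\Big).
\]
Each factor has norm at most $4M+1$, and has absolute value at most $2M$ at every $z_b$. A factor that catches $b$ has absolute value at most $2M\xi$ at $z_b$. All sets $A_l(a)$ are empty, so at $z_a$ each factor lies in $[1-2M\xi,1]$. Hence $|G_a(z_a)-1|\le2Mq\xi\le(2M)^q\xi$, and the other two bounds follow by multiplication.
\end{proof}

\begin{proposition}\label{prop:local}
There is an absolute constant $C_1$ with the following property. For every $t\in[1,\eta^{-1/2}]$, \PoolPP{} can be made $\delta$-PC with at most $C_1\Lambda^7t^{-3}\eta^{-2}$ pulls per agent and at most $H\exp(C(t\Lambda^{5/2}+\Lambda^4))$ agents.
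\end{proposition}

\begin{proof}
Let $\rho=2t^2\eta$. Fix $a$ and let $\mathcal N=\{b:\|x_b-x_a\|_\infty\le L\rho\}$. The matrix
\[
x'_{bj}=(x_{bj}-x_{aj})/(L\rho),\qquad b,j\in\mathcal N,
\]
has entries in $[-1,1]$. Subtracting a constant from a column does not change the left side of \eqref{eq:ex}. So $x'$ satisfies \eqref{eq:ex} with $\gamma=\eta/(L\rho)=1/(2Lt^2)$.

Apply Theorem~\ref{thm:interp}(b) to $x'$, and substitute $(y_{k_j^*}-x_{aj})/(L\rho)$ for the $j$th variable. These affine forms have norm at most $1/\eta$, and $1/\gamma\le2L/\eta$. We obtain a polynomial $p_a$ in the means such that $p_a(z_b)=\mathbf 1\{a=b\}$ for $b\in\mathcal N$ and
\[
\deg p_a\le n:=\lceil Ct\Lambda^{3/2}\rceil,\qquad\|p_a\|_1\le W':=\exp(Ct\Lambda^{5/2}).
\]
If $\mathcal N=\{a\}$, we simply take $p_a=1$.

Use Proposition~\ref{prop:filter} with $\xi=(4MW'(2M)^q)^{-1}$, and put $\psi_a=p_aG_a$. This polynomial is within $1/(4M)$ of $1$ at $z_a$. It vanishes at $z_b$ for $b\in\mathcal N\setminus\{a\}$. For $b\notin\mathcal N$, we have $|\psi_a(z_b)|\le W'(2M)^q\xi=1/(4M)$. Thus \eqref{eq:sig} holds with $W=W'(5M)^q$.

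Since $\log(M^{n+q}W/\eta)\le C(t\Lambda^{5/2}+\Lambda^4)$, Proposition~\ref{prop:alg} gives the stated number of agents. Also $\log(2/\xi)\le Ct\Lambda^4$ and $\rho\le2$, so we may take $\ell\le C\Lambda^4t^{-3}\eta^{-2}$. Finally, $t\le t^{-3}\eta^{-2}$ and $q\le C\Lambda^3$ give $2(n+q\ell)+1\le C_1\Lambda^7t^{-3}\eta^{-2}$.
\end{proof}

We can now prove Theorem~\ref{thm:pp}. If $s=M$, use Theorem~\ref{thm:pool}(b) and $B_1\le M$. Otherwise $B=s^{-3}\eta^{-2}$, and we set
\[
t=\max\{1,(C_1\Lambda^7)^{1/3}s\}.
\]
If $t\le\eta^{-1/2}$, the algorithm of Proposition~\ref{prop:local} respects the cap $B$, and $t\Lambda^{5/2}+\Lambda^4\le C\Lambda^5(1+s)$. If $t>\eta^{-1/2}$, then $\Lambda B_1\le t\Lambda^2\le C\Lambda^5(1+s)$, and Theorem~\ref{thm:pool}(b) applies again. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Call two matrices $\mu^0,\mu^1\in[0,1]^{M\times K}$ \emph{$n$-twins} if their rows have unique best arms, these arms are distinct within each matrix, the two sets of best arms differ, and
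\[
\sum_ap(\mu^0_a)=\sum_ap(\mu^1_a)\qquad\text{for all polynomials $p$ of degree less than $n$}.
\]
Here $\mu^i_a$ denotes row $a$ of $\mu^i$.

\begin{proposition}\label{prop:twins}
There is an absolute $c_0\in(0,1)$ such that, for every $\gamma\in(0,1/4]$, there are $n$-twins with $n\ge c_0B_0(M,\gamma)$. In each of their rows the best mean is $1$, and all other means are at most $1-\gamma$.
\end{proposition}

\begin{proof}
Suppose we have a finite abelian group $G$ with $|G|\le2M$, characters $\chi_1,\dots,\chi_D$, and a nontrivial character $\theta:G\to\{-1,1\}$ such that
\begin{enumerate}
\item[(i)] $\kappa(u):=\frac1D\sum_i\operatorname{Re}\chi_i(u)\le1-2\gamma$ for all $u\ne0$;
\item[(ii)] $\theta\ne\prod_i\chi_i^{m_i}$ for all $m\in\mathbb Z^D$ with $\sum_i|m_i|<n$.
\end{enumerate}
Identify $|G|$ of the arms with $G$. For $j\in G$, define a row with mean $(1+\kappa(j-k))/2$ on arm $k\in G$ and mean $0$ elsewhere. By (i), its best arm is $j$, with mean $1$ and margin at least $\gamma$. Put the rows with $\theta(j)=1$ into $\mu^0$ and the others into $\mu^1$. Add to both matrices the same $M-|G|/2$ rows, each with mean $1$ on a private arm outside $G$ and mean $0$ elsewhere. This uses at most $2M$ arms.

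A polynomial of degree less than $n$ in row $j$ is, as a function of $j$, a linear combination of the products in (ii). Each of these characters is orthogonal to $\theta$. So the matrices are $n$-twins. We now give two choices of $G$.

\emph{Binary construction.} Let $l=\lfloor\log_2(2M)\rfloor$, $G=\mathbb Z_2^l$ and $D=6l$. Choose the $\chi_i$ independently and uniformly. For $u\ne0$, Hoeffding's inequality gives $\mathbb P(\kappa(u)>1/2)\le e^{-D/8}<2^{-l}$. So some choice satisfies (i). The number of products of at most $l/10$ of these characters is at most
\[
\sum_{i\le l/10}\binom Di\le(60e)^{l/10}<2^l.
\]
Any character outside this collection is nontrivial and can serve as $\theta$. This gives $n>l/10$.

\emph{Cyclic construction.} Let $R=\min\{M,1/(40\sqrt\gamma)\}$, and suppose $R\ge100$. Put $D=\lfloor\log M/\log R\rfloor\ge1$. By Bertrand's postulate there is a prime $p\in(R^D/2,R^D]$. Let
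\[
G=\mathbb Z_{2p},\qquad\theta(j)=(-1)^j,\qquad\chi_i(j)=\exp(\pi\sqrt{-1}\,g_ij/p),
\]
where the $g_i$ are independent and uniform on the $p-1$ units modulo $2p$. Then
\[
\frac{1-\kappa(u)}2=\frac1D\sum_i\sin^2\frac{\pi g_iu}{2p}.
\]
This equals $1$ for $u=p$. For $u\notin\{0,p\}$, the product $g_iu$ is uniform on $p-1$ nonzero residues modulo $2p$. Since $\sin^2(\pi j/(2p))\ge(j/p)^2$ for $|j|\le p$,
\[
\mathbb E\exp\Big(-\frac1\gamma\sin^2\frac{\pi g_iu}{2p}\Big)\le\frac2{p-1}\sum_{j\ge1}e^{-j^2/(\gamma p^2)}\le\frac{p\sqrt{\pi\gamma}}{p-1}\le2\sqrt\gamma.
\]
By Markov's inequality and a union bound over $u$, condition (i) fails with probability at most $2p(2e\sqrt\gamma)^D\le2(e/20)^D<1/2$.

Let $t=DR/100$, so that $t<p$. The number of $m\in\mathbb Z^D$ with $\sum_i|m_i|\le t$ is at most
\[
2^D\binom{\lfloor t\rfloor+D}D\le\big(2e(1+R/100)\big)^D\le R^D/9.
\]
The equality $\theta=\prod_i\chi_i^{m_i}$ requires $m\ne0$ and $\sum_im_ig_i\equiv0\pmod p$. A nonzero $m$ in our range is nonzero modulo $p$, so this congruence has probability at most $1/(p-1)$. Thus (ii) fails for $n=\lfloor t\rfloor+1$ with probability at most $R^D/(9(p-1))<1/2$. Some choice therefore satisfies both conditions, with $n>DR/100$.

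\emph{Conclusion.} If $R<100$, then $M<100$ or $\gamma>4000^{-2}$. In both cases $B_0(M,\gamma)\le C\log(2M)$, and the binary construction suffices. If $R=M\ge100$, then $DR=M\ge B_0(M,\gamma)$. In the remaining case, $R=1/(40\sqrt\gamma)$ and
\[
D\ge\max\Big\{1,\frac{\log M}{2\log R}\Big\}\ge\max\Big\{1,\frac{\log M}{\log(1/\gamma)}\Big\},
\]
so $DR\ge B_0(M,\gamma)/80$.
\end{proof}

\begin{proposition}\label{prop:shrink}
Let $\mu^0,\mu^1$ be $n$-twins and let $z_0\in(0,1]$. Let $\nu^i$ be the Bernoulli instance with means $\frac12+z_0(\mu^i_{a,k}-\frac12)$. If an algorithm with $N$ agents and cap $B$ is correct with probability at least $3/4$ on both instances, then
\[
B\ge n\qquad\text{and}\qquad N\ge\frac14\Big(\frac n{eBz_0^2}\Big)^{n/2}.
\]
\end{proposition}

\begin{proof}
First consider a deterministic adaptive strategy for a single agent. By adding ignored pulls, assume that it makes exactly $B$. Encode the rewards as $\omega\in\{-1,1\}^B$, so that the $j$th arm $k_j$ is a function of $\omega_1,\dots,\omega_{j-1}$. For a set $E$ of reward strings and $z\in\mathbb C$, define
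\[
F_i(z)=\frac1M\sum_a\sum_{\omega\in E}\prod_{j=1}^B\frac{1+\omega_jz(2\mu^i_{a,k_j}-1)}2,\qquad f=F_0-F_1.
\]
Then $F_i(z_0)$ is the probability of $E$ for an agent drawn from $\nu^i$. The coefficient of $z^j$ in $F_i$ is the average over the rows of $\mu^i$ of a polynomial of degree at most $j$, and this polynomial does not depend on $i$. Hence $z^n$ divides $f$. If $B<n$, then $f=0$.

For $|w|\le1$ we have $(|1+zw|+|1-zw|)/2\le\sqrt{1+|z|^2}$. Take absolute values in $F_i$, enlarge $E$ to all strings, and sum over $\omega_B,\omega_{B-1},\dots,\omega_1$ in that order. This gives $|f(z)|\le2e^{B|z|^2/2}$. If $z_0\le\sqrt{n/B}$, the maximum principle for $f(z)/z^n$ on the disk of radius $\sqrt{n/B}$ yields
\begin{equation}\label{eq:one}
|f(z_0)|\le2\big(eBz_0^2/n\big)^{n/2}.
\end{equation}
For larger $z_0$ this inequality holds because $|f(z_0)|\le1$.

Now consider the algorithm with $N$ agents, and switch the agents from $\nu^0$ to $\nu^1$ one at a time. At each step, condition on the algorithm's coins and on the clusters and reward tables of all other agents. The algorithm becomes a deterministic strategy for the agent being switched. So the probability of returning the best-arm set of $\nu^0$ changes by at most the right side of \eqref{eq:one}, and it does not change if $B<n$. Over the $N$ steps it must fall by at least $1/2$. Both conclusions follow.
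\end{proof}

For $\gamma\in[\eta,1/4]$, shrinking the twins of Proposition~\ref{prop:twins} with $z_0=\eta/\gamma$ makes every gap at least $\eta$. Both instances then belong to $\mathcal I$.

\paragraph{Part (a).} Take $\gamma=\eta$. Proposition~\ref{prop:shrink} gives $N^*(B)=\infty$ whenever $B<c_0B_0(M,\eta)$.

\paragraph{Part (b).} Put $c_1=c_0^{1/3}/e$ and $t=c_1s$. Then $t\le M$ and $B\eta^2\le s^{-3}=c_1^3t^{-3}$. There are three cases.
\begin{itemize}
\item If $t<2$, the bound follows from $N^*(B)\ge1$, provided $c\le c_1\log2$.
\item If $t>\eta^{-1/2}$, then $M>\eta^{-1/2}$, and so $B_0(M,\eta)\ge\eta^{-1/2}$. Also $B<c_1^3\eta^{-1/2}<c_0B_0(M,\eta)$, which gives $N^*(B)=\infty$.
\item Otherwise, take $\gamma=t^{-2}\in[\eta,1/4]$. Then $n\ge c_0B_0(M,\gamma)\ge c_0t$ and $z_0=\eta t^2$. Therefore
\[
\frac n{eBz_0^2}\ge\frac{c_0t}{ec_1^3t^{-3}\,t^4}=e^2.
\]
Proposition~\ref{prop:shrink} gives $N^*(B)\ge\frac14e^n\ge\frac14e^{c_0c_1s}$. \qed
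\end{itemize}

\subsection{Proof of Remark~\ref{rem:plain}}\label{app:plain}

Let $t$ be an integer with $2\le t\le\min\{M,1/\eta\}$. Use the group construction from Proposition~\ref{prop:twins} with $G=\mathbb Z_{2t}$, the single character $\chi(j)=\exp(\pi\sqrt{-1}\,j/t)$, and $\theta=\chi^t$. This gives $t$-twins whose gaps are at least $\sin^2(\pi/(2t))\ge t^{-2}$.

Distinct rows $j$ and $j+2m$ of the same matrix differ on arm $k$ by
\[
\Big|\sin\frac{\pi m}t\,\sin\frac{\pi(j+m-k)}t\Big|.
\]
For a suitable $k$, this is at least $\sin(\pi/t)\cos(\pi/(2t))\ge1/t$. An added row differs from every other row by $1$ on its private arm. After shrinking with $z_0=t\eta$, any two bandits of an instance thus differ by at least $\eta$ in some arm, and all gaps are at least $\eta/t\ge\eta^2$.

Proposition~\ref{prop:shrink} now gives
\[
B\ge t\qquad\text{and}\qquad N\ge\tfrac14(eBt\eta^2)^{-t/2}.
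\]
The choice $t=\lfloor\min\{M,1/\eta\}\rfloor$ proves the first assertion. The choice $t=\lfloor\min\{M,1/\eta,(e^3B\eta^2)^{-1}\}\rfloor$ gives $N\ge e^t/4$ when $t\ge2$. When this $t$ is less than $2$, the second assertion follows from $N\ge1$ for small enough $c$. \qed

\end{document}
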